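\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ic}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Risk}{\mathrm R_{\Uc}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eps}{\varepsilon}

\title{Bagging Robustly Learns VC Classes\\ with Optimal Sample and Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many runs of robust empirical risk minimization (RERM) are needed to learn a predictor that withstands test-time perturbations. For a class of VC dimension $d$ and dual VC dimension $d^\star$, \citet{M26} obtained the optimal realizable robust risk $O((d+\log(1/\delta))/n)$ with $O(d^\star+\log(1/\delta))$ RERM calls, and showed that $d^\star-1$ calls do not suffice. We prove that ordinary bagging attains the optimal risk with $O(d^\star)$ calls, for all confidence levels $1-\delta$ at once. One algorithm is thus optimal in both samples and oracle calls. We also determine the exact number of calls at which robust PAC learning becomes possible: for every $d^\star\ge3$, it is $2d^\star+1$. In all our upper bounds, $d^\star$ can be replaced by the dual VC dimension within a single perturbation set, which may be much smaller.
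\end{abstract}

\section{Introduction}

Let $\X$ be an instance space and $\Y=\{-1,1\}$. At test time, an adversary may replace an instance $x$ by any point of a nonempty set $\Uc(x)\subseteq\X$. A predictor $f$ makes a \emph{robust mistake} on $(x,y)$ if $f(z)\ne y$ for some $z\in\Uc(x)$. From $n$ independent examples drawn from an unknown distribution $P$, a learner tries to find a predictor with small \emph{robust risk}
\[
\Risk(f;P)=\Pr_{(x,y)\sim P}\bigl[\exists z\in\Uc(x):\ f(z)\ne y\bigr].
\]
The learner accesses a class $\Fc\subseteq\Y^\X$ through a deterministic \emph{$\RERM$ oracle}. This is a fixed map that takes a finite sequence of examples and returns a member of $\Fc$ with the fewest robust mistakes on it. Each call models one run of adversarial training.

One call is not enough, because proper learners can fail even at VC dimension one \citep{MHS19}. Votes over several calls do succeed. For robustly realizable $P$, \citet{M26} proved that a variant of bagging has robust risk $O((d+\log(1/\delta))/n)$ with probability $1-\delta$, and \citet{HS26} independently obtained the same rate. The rate is optimal already without an adversary \citep{EHKV89}.

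The number of calls is less well understood. The best upper bound for a sample-optimal learner is $O(d^\star+\log(1/\delta))$, and the best lower bound is $d^\star$ \citep{M26}. The ratio of these bounds is unbounded. For example, to reach a small constant risk with failure probability $e^{-\Omega(n)}$, the upper bound asks for order $n$ calls, even for a fixed class. This leaves the following question.
\begin{center}
\emph{Can one learner be optimal in both samples and oracle calls,\\ and exactly how many calls does robust learning need?}
\end{center}

\subsection{Main Results}

All our upper bounds concern bagging in the original form of \citet{B96}.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Ordinary Bagging of Robust ERMs}\\
\textbf{Input:} A sample $S$ of size $n$, an integer $N$, and an $\RERM$ oracle.\\
1. For $j=1,\dots,N$ independently, draw $n$ examples from $S$ uniformly with replacement, and let $f_j$ be the oracle's answer on them.\\
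\textbf{Output:} $\widehat H_N=\MAJ(f_1,\dots,f_N)$, with ties broken arbitrarily.
\end{minipage}}
\end{center}

A set $Z\subseteq\X$ \emph{shatters} $f_1,\dots,f_k$ if $\{(f_1(z),\dots,f_k(z)):z\in Z\}=\Y^k$. The dual VC dimension $d^\star$ is the largest number of members of $\Fc$ shattered by $\X$. Let $d^\star_\Uc$ be the largest number shattered by one set $\Uc(x)$. Then $d^\star_\Uc\le d^\star$.

In Theorems~\ref{thm:main} and~\ref{thm:few}, the class $\Fc$, the map $\Uc$, the deterministic oracle and the distribution $P$ are arbitrary, and $n\ge4$. The integers $d,D\ge1$ satisfy
\[
\mathrm{VCdim}(\Fc)\le d,\qquad d^\star_\Uc\le D,
\]
so one may take $D=\max\{1,d^\star\}$. We write $\eta=\inf_{f\in\Fc}\Risk(f;P)$; the realizable case is $\eta=0$. The letter $C$ denotes a universal constant that may change from line to line.

\begin{theorem}[Optimal samples and calls]\label{thm:main}
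Let $N\ge100D$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^n$ and the bootstrap samples,
\[
\Risk(\widehat H_N;P)\le C\left(\eta+\frac{d+\log(1/\delta)}{n}\right).
\]
\end{theorem}

The main gain over Theorem~1 of \citet{M26} is that the number of calls does not depend on $\delta$. In addition, $d^\star_\Uc$ replaces $d^\star$, no averaging over prefixes of the sample is needed, and a departure from realizability costs only $O(\eta)$. The algorithm remains nonadaptive and never evaluates a robust loss outside the oracle.

We next ask how far the constant $100$ can be lowered.

\begin{theorem}[Near the threshold]\label{thm:few}\leavevmode
\begin{enumerate}
\item[(a)] Let $N=2D+1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Risk(\widehat H_N;P)\le C\,9^D\log^2(n)\left(\eta+\frac{d+\log(1/\delta)}{n}\right).
\]
\item[(b)] For every $N\ge2D+3$, we have $\E\,\Risk(\widehat H_N;P)\le C^{N/(N-2D)}\,(\eta+d/n)$.
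\end{enumerate}
\end{theorem}

Thus $2D+1$ calls suffice for learning, and for fixed $\gamma>0$, $\lceil(2+\gamma)D\rceil+2$ calls give the optimal expected rate. The count in (a) and the leading constant $2$ in (b) are best possible. This holds even for learners that know $\Uc$, query arbitrary sequences adaptively, see each returned function on all of $\X$, and output any predictor.

\begin{theorem}[Lower bound]\label{thm:lower}
For all integers $k\ge3$ and $m\ge1$, there are a finite space $\X$, a map $\Uc$, and a finite collection of classes of dual VC dimension at most $k$, each with a deterministic $\RERM$ oracle, such that the following holds. For every randomized learner that uses $m$ examples and at most $q$ calls, there are a class in the collection and a distribution robustly realizable by it on which the learner's robust risk exceeds $1/5$ with probability at least
\[
\frac1{300\sqrt k}\quad\text{if }q\le2k,\qquad\qquad \frac13\quad\text{if }q\le2k-4\sqrt k-4.
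\]
\end{theorem}

A class with $d^\star\le k$ has VC dimension below $2^{k+1}$ \citep{A83}. Theorems~\ref{thm:few}(a) and~\ref{thm:lower} therefore give an exact answer.

\begin{corollary}[Exact oracle complexity]
Let $k\ge3$, $0<\eps\le1/5$ and $0<\delta<1/(300\sqrt k)$. Consider learners that, at some finite sample size, reach robust risk at most $\eps$ with probability $1-\delta$ for every class with $d^\star\le k$, every $\Uc$, every deterministic $\RERM$ oracle and every robustly realizable distribution. The least worst-case number of calls made by such a learner is exactly $2k+1$.
\end{corollary}

\section{Discussion, Implications, and Related Work}

\paragraph{Sample-Optimal Robust Learning.}
\citet{M26} and \citet{HS26} both analyze a vote over all subsamples, and obtain high probability by the averaging method of \citet{ACSZ23}. They then approximate the vote uniformly on $\X$ by sampling, as in \citet{MY16}. This last step is the source of the $\log(1/\delta)$ in their call counts, and it reappears in later work on chain-of-thought learning \citep{ALM26}. \citet{HS26} also prove the optimal first-order agnostic bound, with constant $1$ in front of $\eta$. We do not improve that result.

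\paragraph{Votes of Few ERMs.}
Without an adversary, \citet{L23} showed that bagging is optimal with logarithmically many bootstrap samples. Three ERMs trained on disjoint samples are optimal in expectation \citep{AHLZ24} and with high probability \citep{RZ26}. The latter two proofs bound the overlap of two error sets, and we use the moment identity of \citet{RZ26}. The robust problem has a further difficulty: the perturbation is chosen after the voters are known, so their error sets are not independent.

\paragraph{Structured Perturbations.}
We always have $d^\star_\Uc\le\log_2\sup_x|\Uc(x)|$, but $d^\star_\Uc$ can also be small for infinite perturbation sets. For halfspaces, if each $\Uc(x)$ lies in an affine subspace of dimension $r\ge1$, then $d^\star_\Uc\le r$. Theorem~\ref{thm:main} then needs $O(r)$ calls in any ambient dimension.

\paragraph{Lower Bounds and an Open Question.}
Theorem~\ref{thm:lower} builds on two devices from the lower bound of \citet{M26}: a hidden target, and many blocks containing pairs of points with hidden orientation. That bound allows any tie-breaking by the oracle, while ours fixes the oracle as part of the hard instance. We do not know whether the full high-probability bound of Theorem~\ref{thm:main} holds with $(2+\gamma)D$ calls and a constant depending only on $\gamma$.

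\section{Technical Overview}

\subsection{Sample and Oracle Complexity Upper Bounds}

Uniform approximation of the full vote by $N$ draws can fail with probability $2^{-O(N)}$. When $\delta$ is far smaller, we must show that even atypical collections of bootstrap samples, or \emph{bags}, vote well.

\paragraph{Atypical Distributions over Bags.}
Let $\mu$ be the bootstrap distribution and let $\nu$ be any distribution over bags, possibly chosen after seeing $S$. Lemma~\ref{lem:posterior} implies that the $\nu$-weighted vote has, in the realizable case, robust risk
\[
O\left(\frac{d+D\,\KL(\nu\|\mu)+\log(1/\delta)}{n}\right).
\]
To prove it, we reveal a noisy hint about the bag that rules out a constant fraction of $S$. A leave-one-out argument shows that the vote conditioned on the hint does well on $S$. The excluded examples then act as a validation set.

\paragraph{Sharing the Cost of a Rare Event.}
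Conditioning $N$ independent bags on an event of probability $\delta$ costs $\log(1/\delta)/N$ in relative entropy per bag. For $N\ge D$, this cancels the factor $D$ above. To make this rigorous, we let a random half of the voters choose the perturbation. If the whole vote can be attacked, this perturbation also fools many voters in the other half, and those voters are independent of it.

\paragraph{The Threshold.}
An error of $2D+1$ voters involves $D+1$ of them. Resampling these one at a time either lets us predict the error of one from the others, or produces perturbations that shatter all $D+1$. The latter is impossible, and Lemma~\ref{lem:posterior} controls the former.

\subsection{Oracle Complexity Lower Bound}

Each hypothesis has a hidden color, which determines whether it errs towards $+1$ or towards $-1$. Up to $k$ hypotheses of each kind can err at one point, so $k$ of each kind leave a pair of oppositely labeled points unresolved. The two kinds never err together, and capacities on the colors keep the dual dimension at most $k$. Robust losses do not depend on the colors, so no query can ask for a particular kind.

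\section{Proof of Theorem~\ref{thm:main}: Sample and Oracle Complexity Upper Bound}\label{sec:main}

Logarithms are natural unless a base is shown. As is customary, we assume that the sets and functions we integrate are measurable. We use two standard facts. By Sauer's lemma, a family of subsets of an $m$-point set with VC dimension at most $v$ has size at most
\begin{equation}\label{eq:sauer}
\Phi_v(m):=\sum_{i\le v}\binom mi\le\lambda^{-v}e^{\lambda m}\qquad\text{for every }\lambda\in(0,1].
\end{equation}
For distributions $\rho,\pi$ on a finite set and a real function $g$, the change-of-measure inequality states that
\begin{equation}\label{eq:dv}
\E_\rho\, g\le\KL(\rho\|\pi)+\log\E_\pi\, e^g.
\end{equation}

Write $S=(\zeta_1,\dots,\zeta_n)$, and let $h(S)$ be the least number of robust mistakes on $S$ made by a member of $\Fc$. A \emph{bag} is an index sequence $w\in\Wc=[n]^n$, and $\mu$ is the uniform distribution on $\Wc$. Let $f_w$ be the oracle's answer on $(\zeta_{w_1},\dots,\zeta_{w_n})$. For an example $\zeta=(x,y)$ and a distribution $\nu$ on $\Wc$, define
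\[
\Ec(\zeta)=\bigl\{\{w\in\Wc:f_w(z)\ne y\}:z\in\Uc(x)\bigr\},\qquad a_\nu(\zeta)=\max_{E\in\Ec(\zeta)}\nu(E).
\]
The finite family $\Ec(\zeta)$ has VC dimension at most $D$. The idea of studying $a_\mu$, with the maximum outside the probability, is due to \citet{M26}.

\subsection{Leave-One-Out Analysis under a Change of Measure}

Let $W\sim\nu$. Independently draw $W'\sim\mu$, uniform bits $\sigma\in\{0,1\}^n$, and a uniform row $R\in[n]$. Form an $n\times2$ table $V$ by setting
\[
V_{r,\sigma_r}=W_r,\qquad V_{r,1-\sigma_r}=W'_r.
\]
Call the cells $(r,\sigma_r)$ \emph{real} and the other cells \emph{decoys}. This is the supersample construction of \citet{SZ20}, applied to indices. The \emph{hint} $G$ is the table $V$ with the decoy in row $R$ replaced by a blank. Thus $G$ reveals $R$ and $\sigma_R$. Put $\nu_G=\Law(W\mid G)$.

The counting step in the next lemma follows the comparison of retained and omitted examples in \citet{HS26}.

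\begin{lemma}\label{lem:loo}
Fix $S$ and $\nu$, and let $L=\KL(\nu\|\mu)$. For every $\theta\in(0,1]$,
\[
\E_G\sum_{i=1}^n\1\{a_{\nu_G}(\zeta_i)\ge\theta\}\le\frac7\theta\Bigl(d\log\frac{16}\theta+3L+2h(S)\Bigr).
\]
\end{lemma}

\begin{proof}
For a table $V$ and a cell $c$, write $(x_c,y_c)=\zeta_{V_c}$. Let $u_c=\Pr[c\text{ is a decoy}\mid V]$ and, if $u_c>0$, let $\nu_{V,c}=\Law(W\mid V,\ c\text{ is a decoy})$. Define
\[
\Gamma=\{c:\ u_c>0,\ a_{\nu_{V,c}}(x_c,y_c)\ge\theta\},\qquad U=\sum_{c\in\Gamma}u_c.
\]
The erased index $W'_R$ is uniform and independent of $(W,G)$. So the left side of the lemma equals $n\Pr[a_{\nu_G}(\zeta_{W'_R})\ge\theta]$, and $\nu_G=\Law(W\mid V,R,\sigma_R)$. As $R$ is independent of $(W,V,\sigma)$, the last law is $\nu_{V,c}$ for the erased cell $c$. Given $V$, cell $c$ is erased with probability $u_c/n$. Hence the left side of the lemma equals $\E U$.

Let $L_V$ be the relative entropy of $\Law(\sigma\mid V)$ from the uniform law. The pair $(V,\sigma)$ is a bijective image of $(W,W',\sigma)$, so its relative entropy from the uniform law is $L$. The chain rule gives $\E L_V\le L$.

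Fix $V$. Each row has at most one cell with $u_c<1/4$. By Pinsker's inequality, the bit $\sigma_r$ of such a row has relative entropy at least $1/8$ from a fair bit. The relative entropies of the bits sum to at most $L_V$, so
\begin{equation}\label{eq:gamma}
|\Gamma|\le4U+8L_V.
\end{equation}
For each $c\in\Gamma$, choose $z_c\in\Uc(x_c)$ with $\nu_{V,c}\{w:f_w(z_c)\ne y_c\}\ge\theta$. The sets
\[
B(f)=\{c\in\Gamma:f(z_c)\ne y_c\},\qquad f\in\Fc,
\]
form a family of VC dimension at most $d$. For a set $B$ of cells, put
\[
\psi(B,\sigma)=(3/2)^{\#\text{decoys in }B}\,(1/2)^{\#\text{real cells in }B}.
\]
For fixed $B$ and uniform $\sigma$, the rows contribute independent factors of mean $1$ or $3/4$, so $\E\psi(B,\sigma)\le1$. Since $V$ is fixed, $W$ is a function of $\sigma$. Summing over the possible sets shows that $\psi(B(f_W),\sigma)$ has mean at most $\Phi_d(|\Gamma|)$ under uniform $\sigma$.

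Now use the actual law of $\sigma$ given $V$. By the choice of the $z_c$, the expected number of decoys in $B(f_W)$ is at least $\theta U$. Fix $f^\circ\in\Fc$ with $h(S)$ robust mistakes on $S$, and let $h_W$ count its robust mistakes on the bag $W$, with multiplicity. Because $f_W$ is an RERM, $B(f_W)$ contains at most $h_W$ real cells. Apply \eqref{eq:dv} to $\log\psi(B(f_W),\sigma)$, then \eqref{eq:sauer} with $\lambda=\theta/16$, and then \eqref{eq:gamma}:
\[
\log(3/2)\,\theta U-\E[h_W\mid V]\le L_V+d\log\frac{16}\theta+\frac{\theta|\Gamma|}{16}\le\frac32L_V+d\log\frac{16}\theta+\frac{\theta U}4.
\]
Under $\mu$, the count $h_W$ is binomial with mean $h(S)$, so \eqref{eq:dv} gives $\E_\nu h_W\le L+(e-1)h(S)$. Average over $V$ and use $\log(3/2)-1/4>1/7$.
\end{proof}

\subsection{A Risk Bound for All Distributions over Bags}

We pass from the sample to the population by a PAC-Bayes argument \citep{Mc99}. It needs the following estimate, which we prove by double sampling in Appendix~\ref{app:sampling}.

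\begin{lemma}\label{lem:sampling}
Let $\Ec$ be a nonempty family of subsets of $\Wc$ of VC dimension at most $D$. Let $\nu$ be a distribution on $\Wc$ and $a=\max_{E\in\Ec}\nu(E)$. Let $Q(M,k)$ be the probability that some $E\in\Ec$ contains at least $k$ of $M$ independent draws from $\nu$.
\begin{enumerate}
\item[(a)] If $j\ge1$ is an integer, $k=10jD$ and $M=2^jk$, then
\[
\tfrac12\1\{a\ge2^{1-j}\}\le Q(M,k)\le\min\{1,(2^{j+5}a)^2\}.
\]
\item[(b)] If $N\ge2D+3$, then $Q(N,\lceil N/2\rceil)\le C^{N/(N-2D)}a^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniform bound over distributions on bags]\label{lem:posterior}
There are a universal constant $C_0$ and a function $\beta(S)\ge1$ such that, for every $S$, every distribution $\nu$ on $\Wc$ and every $p\in(1,2]$,
\[
\E_{\zeta\sim P}\,a_\nu(\zeta)^p\le\frac{C_0}{(p-1)^2}\cdot\frac{\beta(S)+D\,\KL(\nu\|\mu)}{n}.
\]
Moreover, $\E\beta(S)\le d+n\eta+2$, and for every $\delta\in(0,1)$,
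\begin{equation}\label{eq:beta}
\Pr_{S\sim P^n}\bigl[\beta(S)>d+2n\eta+2\log(8/\delta)\bigr]\le\delta/2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Committees.} Fix $j\ge1$ and put $k=10jD$, $M=2^jk$ and $L=\KL(\nu\|\mu)$. Let $\pi_\nu$ be the law of $T=(G,W^1,\dots,W^M)$, where $G$ is a hint generated from $\nu$ and, given $G$, the bags $W^i$ are independent with law $\nu_G$. The rule that generates a hint from a bag does not depend on $\nu$. Hence the joint laws of $(W,G)$ under $\nu$ and under $\mu$ have relative entropy $L$. By the chain rule, $L=L_1+L_2$, where $L_1$ is the relative entropy of the laws of $G$ and $L_2=\E_G\KL(\nu_G\|\mu_G)$. Therefore
\begin{equation}\label{eq:ML}
\KL(\pi_\nu\|\pi_\mu)=L_1+ML_2\le ML.
\end{equation}
Let $F_T$ be the set of examples $\zeta$ for which some member of $\Ec(\zeta)$ contains at least $k$ of $W^1,\dots,W^M$. Define
\[
\Delta(S,T)=\frac n{256}P(F_T)-\sum_{i=1}^n\1\{\zeta_i\in F_T\},\qquad \xi_j(S)=\log\E_{T\sim\pi_\mu}e^{\Delta(S,T)}.
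\]

\emph{Validation.} We claim that $\E_Se^{\xi_j(S)}\le2$. The law $\pi_\mu$ does not depend on $S$. Fix $T$ in its support, and let $\Omega\subseteq[n]$ be the set of indices that do not occur in $G$. None of the bags $W^i$ uses an index in $\Omega$. So $F_T$ is determined by $(\zeta_i)_{i\notin\Omega}$. Integrating over the other examples gives
\[
\E\bigl[e^{\Delta(S,T)}\mid(\zeta_i)_{i\notin\Omega}\bigr]\le\exp\Bigl(P(F_T)\Bigl(\frac n{256}-(1-e^{-1})|\Omega|\Bigr)\Bigr)\le1+e^{n/256-|\Omega|/8}.
\]
Under $\pi_\mu$, the $2n-1$ entries of $G$ are independent and uniform. Thus $\E|\Omega|\ge n(1-1/n)^{2n}\ge n/16$, and changing one entry changes $|\Omega|$ by at most one. The bounded differences inequality $\E e^{\lambda(|\Omega|-\E|\Omega|)}\le e^{\lambda^2(2n)/8}$, with $\lambda=-1/8$, gives $\E e^{-|\Omega|/8}\le e^{-n/256}$. This proves the claim.

Now set
\[
\xi(S)=\log\Bigl(1+\sum_{j\ge1}2^{-j}e^{\xi_j(S)}\Bigr),\qquad\beta(S)=d+h(S)+\xi(S).
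\]
Then $\xi\ge0$, $\xi_j\le\xi+j$ and $\E e^\xi\le3$. For each $f\in\Fc$, $h(S)$ is at most a binomial variable of mean $n\Risk(f;P)$. Hence $\E h(S)\le n\eta$ and $\E e^{h(S)}\le e^{2n\eta}$. The two assertions about $\beta$ follow from the inequalities of Jensen and Markov.

\emph{One scale.} Fix $S$ and $\nu$, and let $\tau=2^{-j-5}$. Note that $\min\{1,(a/\tau)^2\}=\int_0^\tau2\theta\tau^{-2}\1\{a\ge\theta\}\,d\theta$. The upper bound of Lemma~\ref{lem:sampling}(a), followed by Lemma~\ref{lem:loo}, gives
\[
\E_{T\sim\pi_\nu}\sum_{i=1}^n\1\{\zeta_i\in F_T\}\le\frac{14}\tau\Bigl(d\log\frac{16e}\tau+3L+2h(S)\Bigr).
\]
By \eqref{eq:dv} and \eqref{eq:ML}, $\E_{\pi_\nu}\Delta\le10j2^jDL+\xi+j$. Add these two bounds and use the lower bound of Lemma~\ref{lem:sampling}(a):
\begin{equation}\label{eq:scale}
\E_G\,P\{\zeta:a_{\nu_G}(\zeta)\ge2^{1-j}\}\le2\,\E_{\pi_\nu}P(F_T)\le Cj2^j\,\frac{\beta(S)+DL}n.
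\end{equation}

\emph{All scales.} We have $\nu=\E_G\nu_G$, and $a_\nu(\zeta)^p$ is convex in $\nu$. So $a_\nu^p\le\E_Ga_{\nu_G}^p$. Every $a\in[0,1]$ satisfies $a^p\le\sum_{j\ge1}2^{(2-j)p}\1\{a\ge2^{1-j}\}$. The lemma follows from \eqref{eq:scale} and $\sum_{j\ge1}j2^{-j(p-1)}\le C(p-1)^{-2}$.
\end{proof}

\subsection{Overlaps and Predictable Perturbations}

The next lemma treats two bags and a fixed choice of perturbations. The moment identity and the conditioning on earlier test examples come from \citet{RZ26}. We solve the resulting recursion by differentiating along a moving exponent, as in proofs of hypercontractivity \citep{G75}.

\begin{lemma}\label{lem:pair}
Assign a set $E(\zeta)\subseteq\Wc$ to each example $\zeta$. Suppose that $b,\kappa>0$ satisfy
\[
\E_{\zeta\sim P}\,\mu(E(\zeta)\mid A)^{3/2}\le b+\kappa\log\frac1{\mu(A)}\qquad\text{for all nonempty }A\subseteq\Wc.
\]
Let $Y(w,w')=P\{\zeta:w,w'\in E(\zeta)\}$. For independent $W,W'\sim\mu$,
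\[
\E\exp\bigl(Y(W,W')/(2\kappa)\bigr)\le\exp\bigl(b/(2\kappa)\bigr).
\]
\end{lemma}

\begin{proof}
Draw independent test examples $\zeta^1,\zeta^2,\ldots$ from $P$. Put $p_0=1$ and $p_k=\mu(E(\zeta^1)\cap\dots\cap E(\zeta^k))$. By Fubini's theorem, $\E Y^k=\E p_k^2$. Apply the hypothesis to the intersection of the first $k$ sets. For all $s\ge3/2$ this gives
\[
\E p_{k+1}^s\le\E\bigl[p_k^s\,(b+\kappa\log(1/p_k))\bigr],
\]
where the integrand is zero when $p_k=0$. For $\lambda\ge0$, let $s(\lambda)=3/2+\kappa\lambda$ and
\[
\Psi(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}\,\E p_k^{s(\lambda)}.
\]
Since $0\le p^s\log(1/p)\le1$ on $[0,1]$, we may differentiate term by term:
\[
\Psi'(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}\,\E\Bigl[p_{k+1}^{s(\lambda)}-\kappa\,p_k^{s(\lambda)}\log(1/p_k)\Bigr]\le b\,\Psi(\lambda).
\]
As $\Psi(0)=1$, we get $\Psi(\lambda)\le e^{b\lambda}$. At $\lambda=1/(2\kappa)$ we have $s(\lambda)=2$, so $\Psi(\lambda)=\E e^{\lambda Y}$.
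\end{proof}

We now show that half of the voters suffice to find a good attack.

\begin{lemma}\label{lem:witness}
Let $N\ge100D$. Let $\mathcal A$ be a family of subsets of $[N]$ of VC dimension at most $D$ that has a member of size at least $N/2$. For each $I\subseteq[N]$, let $A_I\in\mathcal A$ maximize $|A\cap I|$. For a uniformly random subset $I$,
\[
\E_I\binom{|A_I\setminus I|}2\ge\frac{N^2}{16000}.
\]
\end{lemma}

\begin{proof}
With probability at least $1/2$, the set $I$ contains at least half of the large member, and then $|A_I\cap I|\ge N/4$. For fixed $A$ we have $\E(3/2)^{|A\cap I|}(1/2)^{|A\setminus I|}=1$, so
\[
\Pr\bigl[|A\cap I|\ge N/4,\ |A\setminus I|\le N/40\bigr]\le(2/3)^{N/4}2^{N/40}\le e^{-0.084N}.
\]
By \eqref{eq:sauer} with $\lambda=1/100$, $|\mathcal A|\le(100e)^{N/100}\le e^{0.057N}$. Since $e^{-0.027N}<0.1$, a union bound shows that $r=|A_I\setminus I|$ exceeds $N/40$ with probability at least $0.4$. In that case $r\ge2$ and $\binom r2\ge r^2/4\ge N^2/6400$.
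\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S$, and let $W^1,\dots,W^N$ be the bags of Algorithm~1. Set $b=4C_0\beta(S)/n$ and $\kappa=4C_0D/n$. Since $\KL(\mu(\cdot\mid A)\|\mu)=\log(1/\mu(A))$, Lemma~\ref{lem:posterior} with $p=3/2$ shows that every assignment $E(\zeta)\in\Ec(\zeta)$ satisfies the hypothesis of Lemma~\ref{lem:pair}.

For $I\subseteq[N]$, let $E_I(\zeta)$ be the member of $\Ec(\zeta)$ that maximizes $|\{j\in I:W^j\in E\}|$. Break ties by a fixed order on the subsets of $\Wc$, so that $E_I$ depends only on $S$ and $(W^j)_{j\in I}$. Let $Y_I(w,w')=P\{\zeta:w,w'\in E_I(\zeta)\}$.

If $\widehat H_N$ makes a robust mistake on $\zeta$, then Lemma~\ref{lem:witness} applies to the family of sets $\{j:W^j\in E\}$, $E\in\Ec(\zeta)$. Integrating over $\zeta$ gives
\[
\Risk(\widehat H_N;P)\le\frac{16000}{N^2}\,\E_I\sum_{\{j,j'\}\subseteq[N]\setminus I}Y_I(W^j,W^{j'}),
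\]
where the sum is over pairs of distinct indices. We use the matching representation of \citet{H63}. Given $I$, let $\mathcal M$ be a uniformly random maximum matching of $[N]\setminus I$. Each pair belongs to $\mathcal M$ with probability at least $1/N$. So
\[
\Risk(\widehat H_N;P)\le\frac{16000}{N}\,\E_{I,\mathcal M}\sum_{\{j,j'\}\in\mathcal M}Y_I(W^j,W^{j'}).
\]
Given $I$, $\mathcal M$ and $(W^j)_{j\in I}$, the last sum has at most $N/2$ independent terms. Jensen's inequality and Lemma~\ref{lem:pair} yield
\[
\E\Bigl[\exp\Bigl(\frac{N\,\Risk(\widehat H_N;P)}{32000\,\kappa}\Bigr)\Bigm|S\Bigr]\le\exp\Bigl(\frac{Nb}{4\kappa}\Bigr).
\]
With probability at least $1-\delta/2$ over the bags, therefore,
\[
\Risk(\widehat H_N;P)\le8000\,b+\frac{32000\,\kappa}N\log\frac2\delta\le\frac Cn\Bigl(\beta(S)+\frac DN\log\frac2\delta\Bigr).
\]
The theorem follows from \eqref{eq:beta}, $D\le N$ and $d\ge1$.
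\end{proof}

\section{Proof of Theorem~\ref{thm:few}: Upper Bounds near the Threshold}

We keep the notation of Section~\ref{sec:main}. With $2D+1$ voters, a union bound over Sauer's estimate is too weak. We construct a shattered set directly instead.

\begin{lemma}[Resampling]\label{lem:gibbs}
Let $\Ec$ be a nonempty family of subsets of $\Wc$ of VC dimension at most $D$, and let $W^1,\dots,W^{D+1}$ have any joint law on $\Wc^{D+1}$. Write $W^{-i}$ for the tuple without $W^i$. Then
\[
\Pr\bigl[\exists E\in\Ec:\ W^1,\dots,W^{D+1}\in E\bigr]\le2^D\sum_{i=1}^{D+1}\E\max_{E\in\Ec}\Pr[W^i\in E\mid W^{-i}].
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the event on the left, and assume $p=\Pr[\mathcal C]>0$. Let $\rho$ be the law of the tuple given $\mathcal C$, and put $\alpha_i=\E_\rho\max_E\rho(W^i\in E\mid W^{-i})$. Then
\[
p\,\alpha_i=\sum_{w}\max_E\Pr[W^{-i}=w,\ W^i\in E,\ \mathcal C]\le\E\max_E\Pr[W^i\in E\mid W^{-i}].
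\]
So it suffices to prove that $2^D\sum_i\alpha_i\ge1$.

Draw $(X^1,\dots,X^{D+1})\sim\rho$. For each $B\subseteq[D+1]$, run the following process from this tuple. Visit the coordinates in $B$ in increasing order, and redraw each from its conditional law under $\rho$ given the current values of the others. Every intermediate tuple has law $\rho$. Hence some member of $\Ec$ contains all entries of the final tuple. Let $E_B$ be the first such member in a fixed order.

If $i\notin B$, then $X^i\in E_B$. If $i\in B$, consider the tuple just before coordinate $i$ is redrawn. It has law $\rho$ and its $i$th entry is $X^i$. The set $E_B$ is a function of its other entries and of fresh randomness. So $\Pr[X^i\in E_B]\le\alpha_i$.

If $X^i\notin E_B$ for all $B$ and all $i\in B$, then the sets $E_B$ shatter $X^1,\dots,X^{D+1}$. This is impossible. A union bound gives $1\le\sum_B\sum_{i\in B}\alpha_i=2^D\sum_i\alpha_i$.
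\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(a) Fix $S$. With $p=1+1/\log n$, every $a\in[0,1]$ satisfies $a\le1/n+e\,a^p$. By Lemma~\ref{lem:posterior}, every $\nu$ satisfies
\begin{equation}\label{eq:first}
\E_{\zeta\sim P}\,a_\nu(\zeta)\le C\log^2(n)\,\frac{\beta(S)+D\,\KL(\nu\|\mu)}n.
\end{equation}
Suppose that $\Risk(\widehat H_N;P)>\eps$ with probability more than $\delta/2$ over the bags. Let $\rho$ be the law of the bags conditioned on this event, so that $\KL(\rho\|\mu^N)\le\log(2/\delta)$. For $J\subseteq[N]$ of size $D+1$ and $i\in J$, let $\nu_{J,i}$ be the conditional law of $W^i$ given $(W^j)_{j\in J\setminus\{i\}}$ under $\rho$. The chain rule gives $\E_\rho\KL(\nu_{J,i}\|\mu)\le\log(2/\delta)$.

A robust mistake on $\zeta$ requires a member of $\Ec(\zeta)$ that contains $D+1$ of the bags. Apply Lemma~\ref{lem:gibbs} for each $\zeta$ and $J$, and then \eqref{eq:first}. Since $\binom{2D+1}{D+1}\le4^D$,
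\[
\eps<\E_\rho\Risk(\widehat H_N;P)\le2^D\sum_J\sum_{i\in J}\E_\rho\E_\zeta\,a_{\nu_{J,i}}(\zeta)\le C(D+1)8^D\log^2(n)\,\frac{\beta(S)+D\log(2/\delta)}n.
\]
Hence the risk is at most the right side with probability at least $1-\delta/2$. Now use \eqref{eq:beta} and $(D+1)^28^D\le C9^D$.

(b) Given $S$ and $\zeta$, Lemma~\ref{lem:sampling}(b) bounds the probability of a robust mistake by $C^{N/(N-2D)}a_\mu(\zeta)^2$. Apply Lemma~\ref{lem:posterior} with $\nu=\mu$ and $p=2$, and use $\E\beta(S)\le d+n\eta+2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Oracle Complexity Lower Bound}

The notation in this section is independent of that in the previous two.

\subsection{Construction}

\paragraph{Parameters.}
Partition the set $[2k]$ of \emph{slots} into $K_1,\dots,K_6$, of sizes $k-2,1,1,k-2,1,1$. A \emph{color} $c\in[6]$ has \emph{sign} $\chi(c)=-1$ if $c\le3$, and $\chi(c)=1$ otherwise. Hypotheses are indexed by vectors in $\Ic=[16k]^{8m}$. Choose an integer $\Lambda$ so large that
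\begin{equation}\label{eq:Lambda}
128mk\,|\Ic|^{2k}e^{-\Lambda/50}\le\frac1{1000\sqrt k}.
\end{equation}

\paragraph{Instance Space and Perturbations.}
A \emph{block} is a triple $b=(r,v,s)\in[8m]\times[16k]\times[\Lambda]$. Let $A_b=\{i\in\Ic:i_r\ne v\}$. Each block contributes three disjoint kinds of points to $\X$:
\begin{itemize}
\item \emph{twins} $(b,\mathbf j,e)$, with $\mathbf j\in A_b^{2k}$ and $e\in\Y$;
\item \emph{markers} $(b,i,y)$, with $i\in A_b$ and $y\in\Y$;
\item \emph{centers} $(b,\tau,y)$, with $\tau:A_b^{2k}\to\Y$ and $y\in\Y$.
\end{itemize}
The perturbation set of the center $(b,\tau,y)$ consists of the center itself, all markers $(b,i,y)$ with $i\in A_b$, and all twins $(b,\mathbf j,\tau(\mathbf j))$. Every other point has perturbation set $\X$.

\paragraph{Family of Function Classes.}
A class $\Fc_{g,\omega}=\{f_i:i\in\Ic\}$ is specified by a coloring $g:\Ic\to[6]$ and by \emph{orientations} $\omega(b,\mathbf j)\in\Y$. The \emph{default label} of a twin $(b,\mathbf j,e)$ is $e\,\omega(b,\mathbf j)$. The default label of a marker or a center is its last entry $y$. The function $f_i$ outputs the default label, with two exceptions:
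\begin{itemize}
\item on its own markers $(b,i,y)$, it outputs $-y$;
\item on a twin $(b,\mathbf j,e)$ with $j_u=i$ for some slot $u\in K_{g(i)}$, it outputs $\chi(g(i))$.
\end{itemize}
Thus $f_i$ depends on $g$ only through $g(i)$. The oracle returns the minimizer with the lexicographically first index, and we let the learner see this index too. A set of indices, or a list of colors, \emph{fits} if each color $c$ occurs in it at most $|K_c|$ times.

\begin{lemma}
Every class $\Fc_{g,\omega}$ has dual VC dimension at most $k$.
\end{lemma}

\begin{proof}
Say that $i$ \emph{dissents} at a point if $f_i$ differs there from the default label. If two or more indices dissent at a point with default label $y$, then the point is a twin, the set of dissenters fits, and all their colors have sign $-y$.

Take any $k+1$ indices. They contain a subset $B$ with $2\le|B|\le k-1$ whose members never all dissent at one point. Indeed, if both signs occur, take two indices of opposite signs. Otherwise some color $c$ occurs more than $|K_c|$ times, and we take $|K_c|+1$ indices of that color.

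The set $B'$ of remaining indices has at least two members. Let $y$ be the sign of one of them, and consider the pattern that is $y$ on $B$ and $-y$ on $B'$. At a point with default label $-y$, this pattern would make all of $B$ dissent. At a point with default label $y$, it would make all of $B'$ dissent, including a member of sign $y$. Both are impossible.
\end{proof}

\paragraph{The Family of Distributions.}
For $t\in\Ic$, define $P_{\omega,t}$ as follows. Draw $r\in[8m]$, $s\in[\Lambda]$ and $y\in\Y$ uniformly and independently. Put $b=(r,t_r,s)$, and output the center $(b,\,y\,\omega(b,\cdot),\,y)$ with label $y$. All perturbations of this center have default label $y$. Since $t\notin A_b$, the function $f_t$ outputs default labels throughout block $b$. So $\Risk(f_t;P_{\omega,t})=0$.

\paragraph{A Random Instance.}
Fix a learner with budget $q\le2k$. We may assume that it makes exactly $q$ calls. Draw $\omega$ and $t$ uniformly, and draw the colors $g(i)$ from a law $\lambda$, all independently. Let $p$ be the probability that $q$ independent colors from $\lambda$ fit.

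If $q\le2k-4\sqrt k-4$, take $\lambda$ uniform on $\{1,4\}$. The colors fit unless the count of color $1$ differs from $q/2$ by more than $2\sqrt k$. Chebyshev's inequality gives $p\ge7/8$. Otherwise take $\lambda(c)=|K_c|/(2k)$. Using $\sqrt{2\pi u}\,(u/e)^u\le u!\le e\sqrt u\,(u/e)^u$, we get
\[
p\ge\frac{(2k)!}{(2k)^{2k}}\left(\frac{(k-2)^{k-2}}{(k-2)!}\right)^2\ge\frac{\sqrt{4\pi k}}{e^6(k-2)}\ge\frac1{120\sqrt k}.
\]

Call a coordinate $r\in[8m]$ \emph{seen} if it was drawn for one of the $m$ training examples. For the rest of the proof, condition on the learner's randomness, on the triples $(r,s,y)$ that generate the sample, on $t_r$ for all seen $r$, and on the orientations in all blocks whose coordinate $r$ is seen. This fixes the sample. The colors, the other orientations and the unseen coordinates of $t$ keep their original independent laws. The learner's run does not depend on the unseen coordinates of $t$.

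\subsection{The Learner Cannot Choose the Colors}

\begin{lemma}\label{lem:fit}
The set of returned indices fits with probability at least $p$.
\end{lemma}

\begin{proof}
First we show that the robust loss of $f_i$ on an example $(x,y')$ never depends on $g$. If $x$ is not a center, the loss is $1$, because $\Uc(x)$ contains centers with both labels. Let $x=(b,\tau,y)$. If $y'\ne y$, then $f_i$ errs at $x$ itself. If $y'=y$ and $i\in A_b$, then $f_i$ errs at the marker $(b,i,y)$. If $i\notin A_b$, then $f_i$ outputs default labels throughout the block, and these do not involve $g$.

Now fix $\omega$. The index returned on a query does not depend on $g$, and the function returned depends only on the color of that index. So each newly returned index is determined by the colors of the earlier ones, and its own color is a fresh draw from $\lambda$. There are at most $q$ such draws.
\end{proof}

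\subsection{Unresolved Twins}

For a sequence $\iota=(\iota^1,\dots,\iota^q)\in\Ic^q$, let $H_\iota$ be the learner's output when its calls are answered by these indices and their functions, whether or not the answers are correct. If there is no output, put $H_\iota\equiv1$. Call a pair $(r,v)$ \emph{free for $\iota$} if $r$ is unseen and $v\notin\{\iota^1_r,\dots,\iota^q_r\}$.

\begin{lemma}\label{lem:twins}
With probability at least $1-p/8$, the following holds for every $\iota$ whose set of entries fits and every pair $(r,v)$ free for $\iota$. The predictor $H_\iota$ makes a robust mistake on at least a $2/5$ fraction of the examples
\[
\bigl((b,\,y\,\omega(b,\cdot),\,y),\ y\bigr),\qquad b=(r,v,s),\quad s\in[\Lambda],\quad y\in\Y.
\]
\end{lemma}

\begin{proof}
Fix $g$, $\iota$ and $(r,v)$, and write $b_s=(r,v,s)$. The sets $A_{b_s}$ all equal one set $A$, which contains the entries of $\iota$. Since these entries fit, there is a tuple $\mathbf j\in A^{2k}$ in which each of them occupies a slot of its own color. Each function $f_{\iota^l}$ outputs the sign of its color on both twins $(b_s,\mathbf j,\pm1)$. Hence none of these functions depends on the bits $\omega(b_s,\mathbf j)$, $s\in[\Lambda]$, and neither does $H_\iota$.

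Condition on all other orientations. The variables
\[
X_s=\frac12\sum_{e\in\Y}\1\{H_\iota(b_s,\mathbf j,e)\ne e\,\omega(b_s,\mathbf j)\}
\]
are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average is below $2/5$ with probability at most $e^{-\Lambda/50}$. The twin with default label $y$ is a perturbation of the listed example in block $b_s$ with label $y$. So this average is at most the fraction of robust mistakes. Take a union bound over $\iota$ and $(r,v)$, and use \eqref{eq:Lambda} together with $p\ge1/(120\sqrt k)$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The events of Lemmas~\ref{lem:fit} and~\ref{lem:twins} hold together with probability at least $7p/8$, and they are determined by $g$ and $\omega$. Fix such $g$ and $\omega$. Let $\iota$ be the sequence actually returned, so that the learner outputs $H_\iota$.

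The unseen coordinates of $t$ are still uniform. So the expected fraction of $r\in[8m]$ for which $(r,t_r)$ is not free for $\iota$ is at most
\[
\frac m{8m}+\frac q{16k}\le\frac14.
\]
With probability at least $1/2$, this fraction is below $1/2$. In that case Lemma~\ref{lem:twins} gives $\Risk(H_\iota;P_{\omega,t})>1/5$.

The learner thus fails with probability at least $7p/16$. This is at least $1/(300\sqrt k)$, and it exceeds $1/3$ when $p\ge7/8$. Removing the conditioning and averaging, we find one triple $(g,\omega,t)$ for which the same bound holds.
\end{proof}

\appendix

\section{Auxiliary Lemma for the Upper Bounds}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
The case $a=0$ is trivial, so assume $a>0$. We first show that, for integers $k\ge1$ and $t\ge4$ with $Mta\le k/2$,
\begin{equation}\label{eq:ghost}
Q(M,k)\le2\,\Phi_D(Mt)\,(4/t)^k.
\end{equation}
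Fill an $M\times t$ array with independent draws from $\nu$, and mark a uniformly random cell in each row. Suppose that some $E\in\Ec$ contains at least $k$ marked entries, and choose $E$ as a function of the marked entries. The expected number of unmarked entries in $E$ is at most $k/2$. So with probability at least $Q(M,k)/2$, some member of $\Ec$ contains at least $k$ marked and at most $k$ unmarked entries.

Now condition on the array. The family $\Ec$ cuts out at most $\Phi_D(Mt)$ sets of cells. If such a set has $u$ cells and has the property above, then at least $v=\max\{k,u-k\}$ of its cells are marked. Since $u\le2v$, this has probability at most $\binom uvt^{-v}\le(4/t)^v\le(4/t)^k$. A union bound proves \eqref{eq:ghost}.

(a) If $a\ge2^{1-j}$, the number of draws in a set of measure $a$ is binomial with mean $Ma\ge2k\ge20$. By Chebyshev's inequality, it is below $k$ with probability at most $4/(Ma)<1/2$. This gives the lower bound.

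For the upper bound, we may assume $a\le2^{-j-5}$. Take $t=\lfloor1/(2^{j+1}a)\rfloor$. Then $t\ge16$, $t\ge1/(2^{j+2}a)$ and $Mta\le k/2$. Since $10ej2^j\le256^j\le t^{2j}$, inequality \eqref{eq:sauer} with $\lambda=D/(Mt)$ gives
\[
\Phi_D(Mt)\le(10ej2^jt)^D\le t^{3jD}.
\]
Also $(4/t)^k\le t^{-k/2}=t^{-5jD}$. By \eqref{eq:ghost}, $Q(M,k)\le2t^{-2}\le(2^{j+5}a)^2$.

(b) Put $k=\lceil N/2\rceil$ and $s=k-D$, so that $s\ge2$ and $s\ge(N-2D)/2$. If $a\le1/16$, take $t=\lfloor1/(4a)\rfloor$. Then $t\ge4$, $t\ge1/(8a)$ and $Nta\le k/2$. By \eqref{eq:ghost}, and \eqref{eq:sauer} with $\lambda=1/t$,
\[
Q(N,k)\le2\,t^De^N(4/t)^k\le22^N(8a)^s.
\]
Consequently, for every $a$,
\[
Q(N,k)\le\min\bigl\{1,(16\cdot22^{N/s}a)^s\bigr\}\le(16\cdot22^{N/s}a)^2\le C^{N/(N-2D)}a^2.\qedhere
\]
\end{proof}

\end{document}
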